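# ONE RADIUS SUFFICES: A SHORT CONVERGENCE PROOF FOR FEDERATED LEARNING WITH CYCLIC-WINDOW CLIENT AVAILABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When federated learning (FL) clients become available in a fixed cyclic order, each round follows a biased gradient, and the biases cancel only over a whole cycle. Anonymous (2027) analyzed this effect for Cycwin-FL, in which FedAvg samples from a moving window of clients. Their main theorem is an $\widetilde{\mathcal O}(T^{-1})$ bound after $T$ rounds for Polyak–Łojasiewicz (PL) objectives, and its proof solves four drift recursions. In this paper, we give a proof that solves none. A single root-mean-square radius covers all local models of a cycle. The triangle inequality bounds this radius in terms of an envelope for the cycle's gradients, and we measure descent against the same envelope. The resulting inequality yields the PL theorem under the original hypotheses, with explicit constants and a slightly smaller drift term. It also yields the three companion theorems on non-convex objectives and unbalanced patterns.

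## 1 INTRODUCTION

In federated averaging (FedAvg), a server repeatedly averages models that clients have trained on their own data (McMahan et al., 2017). Often only some clients can be reached at a given time, and the reachable set changes periodically. Cycwin-FL (Anonymous, 2027) models this by a window of $B$ out of $M$ clients that moves $N_w$ positions after every round.

If all clients are available equally often, the window gradients at a common model average to the global gradient over a cycle. The algorithm, however, evaluates its gradients at many different models. Clients drift from the server within a round, and the server drifts from its starting point within a cycle. Controlling these two motions takes up most of the existing proof. We show that one inequality controls both, and that it can be used without being solved.

### 1.1 Related work

Cho et al. (2023) proved PL rates for disjoint client groups visited in turn. Their leading variance term carries a factor equal to the cycle length. Anonymous (2027) removed this factor, allowed overlapping windows, and treated non-convex objectives and unbalanced patterns. The protocol, the balance criterion, the discrepancy formula, and the original forms of all four theorems below are theirs. Wang & Ji (2022) analyzed arbitrary participation conditionally on the realized participation weights. Crawshaw & Liu (2024) averaged jointly over participation and gradient noise for a method with control variates.

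Our argument is closest to the analysis of incremental and shuffled gradient methods. Regarding a pass over the data as one perturbed gradient step is classical (Bertsekas & Tsitsiklis, 2000). Mishchenko et al. (2020) bound the perturbation through a self-bounding inequality for the summed squared deviations within a pass, and Lu et al. (2022) use the largest deviation instead. We borrow both the perturbed-step viewpoint and the use of a maximum. Related analyses cover FL with one client at a time in random order (Li & Lyu, 2023), and FL with exact local gradients and one visit to each client per epoch (Li et al., 2025). Section 2.2 compares the proofs.

### 1.2 Contributions

1. We give a short, self-contained proof of the main theorem of Anonymous (2027), their Theorem 3.1. Apart from a variance computation, it consists of one triangle inequality, one application of smoothness, and the usual PL contraction.
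2. We measure descent against a bound on all gradients of the cycle, instead of the gradient at its start. This removes the step of solving for the drift, and it gives the non-convex theorem from the same inequality.
3. We treat imbalance as one additive error, so unbalanced patterns need no separate drift analysis.

**Notations.** We write $[M]=\{1,\dots,M\}$, and $\|\cdot\|$ is the Euclidean norm. Logarithms are natural. Theorems carry the same numbers as their counterparts in Anonymous (2027).

## 2 CYCWIN-FL: TRAINING PROTOCOL AND EXISTING ANALYSES

### 2.1 Cycwin-FL

The objective is $F=\frac1M\sum_{m=1}^M F_m$ on $\mathbb R^n$, with minimum $F^*>-\infty$. Fix integers $1\le N_w\le B\le M$, $1\le S\le B$, and $\tau\ge1$. The window of round $t=0,\dots,T-1$ is

$$\mathcal A^{(t)}=\{((tN_w+j)\bmod M)+1:\ 0\le j<B\}.$$

Given the past, the server draws a uniformly random subset $\mathcal S^{(t)}\subseteq\mathcal A^{(t)}$ of size $S$. Each $m\in\mathcal S^{(t)}$ starts from $\boldsymbol w_m^{(t,0)}=\boldsymbol w^{(t)}$, and the updates are

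$$\boldsymbol w_m^{(t,l+1)}=\boldsymbol w_m^{(t,l)}-\eta\hat\nabla F_m(\boldsymbol w_m^{(t,l)})\quad(0\le l<\tau),\qquad \boldsymbol w^{(t+1)}=\frac1S\sum_{m\in\mathcal S^{(t)}}\boldsymbol w_m^{(t,\tau)}.\tag{1}$$

Here $\hat\nabla F_m$ is a mini-batch gradient. At each local step, the mini-batches of different clients are independent given the past.

With $d\triangleq\gcd(M,N_w)$, the window positions repeat every $P\triangleq M/d$ rounds. Rounds $kP,\dots,kP+P-1$ form *cycle* $k$, and $T=KP$ for a positive integer $K$.

### 2.2 Comparison with existing proofs

The table shows how the closest analyses handle drift. Of the earlier works, only the first states the theorems considered here.

| Analysis | Drift quantities | Treatment |
|---|---|---|
| Anonymous (2027) | First and second moments of both client and server drift | Four recursions, solved by absorption, geometric series, and induction |
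| Wang & Ji (2022) | Client and server drift | Two nested recursions |
| Crawshaw & Liu (2024) | Client and server drift | Two mutually dependent recursions |
| Mishchenko et al. (2020); Lu et al. (2022) | One, for a single sequence without client sampling or local averaging | Solved in terms of the gradient at the start of the pass |
| This paper | One, for clients and server together | Used unsolved |

Two choices make a single quantity sufficient in the stochastic, federated setting. We compare each local gradient directly with its value at the start of the cycle, so client and server drift are never separated. We also take the maximum *outside* the root-mean-square norm. The radius then controls first and second moments at once, and no maximal inequality is needed.

## 3 CONVERGENCE ANALYSIS UNDER BALANCED CYCLIC PATTERNS

Let $c_m$ count the windows of one cycle that contain client $m$. The pattern is *balanced* when all $c_m$ are equal.

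**Lemma 3.1** (Balance criterion)**.** *The pattern is balanced exactly when $d\mid B$.*

*Proof.* See Appendix E. □

We use the hypotheses of Anonymous (2027), except that we do not need $P\ge2$. Write $\overline{\nabla F}_t\triangleq\frac1B\sum_{m\in\mathcal A^{(t)}}\nabla F_m$.

**Assumption 1** (Smoothness)**.** Every $\nabla F_m$ is $L$-Lipschitz.

**Assumption 2** (Stochastic gradients)**.** Condition on the initial model and on all draws preceding local step $l$ of round $t$, including $\mathcal S^{(t)}$. Then, for each $m\in\mathcal S^{(t)}$, the error $\hat\nabla F_m(\boldsymbol w_m^{(t,l)})-\nabla F_m(\boldsymbol w_m^{(t,l)})$ has mean zero and second moment at most $\sigma^2$.

**Assumption 3** (Heterogeneity)**.** For all $t$, $m\in\mathcal A^{(t)}$, and $\boldsymbol w$,

$$\|\nabla F_m(\boldsymbol w)-\overline{\nabla F}_t(\boldsymbol w)\|\le\gamma,\qquad\|\overline{\nabla F}_t(\boldsymbol w)-\nabla F(\boldsymbol w)\|\le\alpha.$$

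**Assumption 4** (Balance)**.** The pattern is balanced.

Let $\omega_{B,S}\triangleq\frac{B-S}{S(B-1)}$ for $B>1$, and $\omega_{1,1}\triangleq0$. The bounds involve the gaps $\Phi_k\triangleq\mathbb E[F(\boldsymbol w^{(kP)})]-F^*$ and the scales

$$H\triangleq\alpha+\gamma+\sigma,\qquad\Sigma_{\rm eff}^2\triangleq\omega_{B,S}\gamma^2+\frac{\sigma^2}{\tau S},\qquad\mathcal R\triangleq P\alpha+\sqrt P\,\Sigma_{\rm eff}+\frac{\tau-1}{\tau}H.$$

The original statements use $\mathcal R_{\rm CW}=P(\alpha+\Sigma_{\rm eff})+\frac{\tau-1}\tau H$, which is at least $\mathcal R$.

### 3.1 Convergence rates for PL objectives

**Assumption 5** (PL condition)**.** There is $\mu>0$ with $\|\nabla F(\boldsymbol w)\|^2\ge2\mu(F(\boldsymbol w)-F^*)$ for all $\boldsymbol w$.

**Theorem 3.1** (PL objectives, balanced patterns)**.** *Let Assumptions 1–5 hold, let $T\ge2$ satisfy $T\ge256(L/\mu)P\log T$, and take $\eta=\min\{\frac1{64LP\tau},\frac{4\log T}{\mu\tau T}\}$. Then*

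$$\mathbb E[F(\boldsymbol w^{(T)})]-F^*\le\frac{\Phi_0}{T^6}+\frac83\,\frac{L\log T}{\mu^2T}\Sigma_{\rm eff}^2+128\,\frac{L^2(\log T)^2}{\mu^3T^2}\mathcal R^2.\tag{2}$$

*Proof sketch.* Let $G$ be the gradient norm at the start of a cycle, and let $\rho$ be the largest root-mean-square distance of a local model from that starting point. The cycle is one stochastic gradient step of size $\lambda=P\eta\tau$, with a gradient error of at most $L\rho$. Put $\Gamma=G+L\rho$. Adding up the steps that lead to any local model gives $\rho\le\lambda\Gamma+\eta\tau\mathcal R$. Inserted into the smoothness inequality, this shows that the cycle lowers $F$ by $\frac34\lambda\Gamma^2$, up to a residual. The PL condition turns this decrease into a contraction. The complete proof is in Appendices A–C and D.1. □

Since $T^{-6}\le T^{-2}$ and $\mathcal R\le\mathcal R_{\rm CW}$, the original theorem follows with $C_1=8/3$ and $C_2=128$. Moreover, the horizon condition keeps the contribution of $\sqrt P\,\Sigma_{\rm eff}$ to the last term of (2) within a constant multiple of the middle term. With $P\Sigma_{\rm eff}$ in its place, this would require $T/\log T$ to be at least of order $(L/\mu)P^2$.

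### 3.2 Convergence rates for general smooth non-convex objectives

**Theorem 3.2** (Non-convex objectives, balanced patterns)**.** *Let Assumptions 1–4 hold, let $T\ge4096P^2$, and take $\eta=1/(L\tau\sqrt T)$. Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\boldsymbol w^{(t)})\|^2\le\frac{4L\Phi_0}{3\sqrt T}+\frac{4\Sigma_{\rm eff}^2}{3\sqrt T}+\frac{16\mathcal R^2}{T}.\tag{3}$$

*Proof sketch.* The envelope $\Gamma$ dominates the root-mean-square gradient in every round of the cycle. It therefore suffices to sum the same descent inequality over cycles. See Appendix D.2. □

The original bound also contains $H^2+\alpha\mathcal R_{\rm CW}$ at order $T^{-1/2}$. These terms do not arise here. The form of (3) agrees with the bound of Wang & Ji (2022) for exactly equal participation.

## 4 CONVERGENCE BOUNDS UNDER UNBALANCED CYCLIC PATTERNS

### 4.1 Cyclic weights and discrepancy

Exchanging the sums over rounds and clients gives

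$$\frac1P\sum_{t=0}^{P-1}\overline{\nabla F}_t=\sum_{m=1}^M\pi_m\nabla F_m,\qquad\pi_m\triangleq\frac{c_m}{PB},\qquad\sum_{m=1}^M\pi_m=1.\tag{4}$$

For a balanced pattern, $\pi_m=1/M$ and this average is $\nabla F$. In general, its error is governed by $\Delta_{\rm cyc}\triangleq\sum_m|\pi_m-1/M|$.

**Lemma 4.1** (Cyclic bias)**.** *With $r=B\bmod d$, we have $\Delta_{\rm cyc}=2r(d-r)/(Bd)$. Under Assumption 3, the average in (4) is everywhere within $B_{\rm cyc}\triangleq(\alpha+\gamma)\Delta_{\rm cyc}$ of $\nabla F$.*

*Proof.* See Appendix E. □

### 4.2 Convergence bounds

**Theorem 4.1** (PL objectives, arbitrary patterns)**.** *Under the hypotheses of Theorem 3.1 other than Assumption 4,*

$$\mathbb E[F(\boldsymbol w^{(T)})]-F^*\le\frac{\Phi_0}{T^6}+\frac83\,\frac{L\log T}{\mu^2T}\Sigma_{\rm eff}^2+512\,\frac{L^2(\log T)^2}{\mu^3T^2}\mathcal R^2+\frac{32}{3\mu}B_{\rm cyc}^2.\tag{5}$$

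**Theorem 4.2** (Non-convex objectives, arbitrary patterns)**.** *Under the hypotheses of Theorem 3.2 other than Assumption 4,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\boldsymbol w^{(t)})\|^2\le\frac{4L\Phi_0}{3\sqrt T}+\frac{4\Sigma_{\rm eff}^2}{3\sqrt T}+\frac{64\mathcal R^2}{T}+\frac{64}{3}B_{\rm cyc}^2.\tag{6}$$

*Proof sketch of Theorems 4.1 and 4.2.* The gradient error of a cycle grows from $L\rho$ to $L\rho+B_{\rm cyc}$, and the rest of the argument is unchanged. See Appendix D.3. □

Bound (5) implies the original Theorem 4.1. Bounds (3) and (6) imply the original Theorems 3.2 and 4.2, including their stated numerical coefficients, with $C_3=4/3$ and $C_4=32$.

## 5 CONCLUSION

One descent inequality gives all four convergence theorems for Cycwin-FL. Its proof uses a single radius for the whole cycle and a single envelope for the cycle's gradients. The order and overlap of the windows enter only through Assumption 3 and the average (4), so the inequality holds for any periodic schedule of client sets of size $B$.

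## A PRELIMINARIES

Put $h\triangleq\eta\tau$ and $\lambda\triangleq Ph$. Since $\nabla F$ is $L$-Lipschitz, we have the standard inequality

$$F(\boldsymbol y)\le F(\boldsymbol x)+\langle\nabla F(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle+\tfrac L2\|\boldsymbol y-\boldsymbol x\|^2.\tag{7}$$

**Conditioning.** In Appendices A–C we fix a cycle $k$ and renumber its rounds $t=0,\dots,P-1$. The cycle starts at the model $\boldsymbol x$ and ends at $\boldsymbol x^+$. Let $\mathbb E_k$ be expectation given the history before the cycle. The root-mean-square norm $\|X\|_k\triangleq(\mathbb E_k\|X\|^2)^{1/2}$ satisfies the triangle inequality.

**The radius.** List the clients of $\mathcal S^{(t)}$ in increasing order, and let $\boldsymbol y_{t,i,l}$ be the model of the $i$-th one before local step $l$. Define

$$\rho\triangleq\max\big\{\|\boldsymbol y_{t,i,l}-\boldsymbol x\|_k:\ 0\le t<P,\ i\in[S],\ 0\le l<\tau\big\}.$$

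This is finite, because each update preserves conditional square integrability by Assumptions 1 and 2.

**Error decomposition.** If $m$ is that $i$-th client and $\boldsymbol y=\boldsymbol y_{t,i,l}$, then

$$\hat\nabla F_m(\boldsymbol y)=\nabla F_m(\boldsymbol x)+\underbrace{\hat\nabla F_m(\boldsymbol y)-\nabla F_m(\boldsymbol y)}_{\boldsymbol\zeta_{t,i,l}}+\underbrace{\nabla F_m(\boldsymbol y)-\nabla F_m(\boldsymbol x)}_{\boldsymbol e_{t,i,l}},\tag{8}$$

where $\|\boldsymbol\zeta_{t,i,l}\|_k\le\sigma$ and $\|\boldsymbol e_{t,i,l}\|_k\le L\rho$. Averaging (8) over $i$ and $l$ puts the server update in the form

$$\boldsymbol w^{(t+1)}=\boldsymbol w^{(t)}-h\big(\overline{\nabla F}_t(\boldsymbol x)+\boldsymbol\nu_t+\boldsymbol e_t\big),\qquad\|\boldsymbol e_t\|_k\le L\rho.\tag{9}$$

Here $\boldsymbol e_t$ is the average of the $\boldsymbol e_{t,i,l}$, and

$$\boldsymbol\nu_t\triangleq\frac1S\sum_{m\in\mathcal S^{(t)}}\big(\nabla F_m(\boldsymbol x)-\overline{\nabla F}_t(\boldsymbol x)\big)+\frac1{S\tau}\sum_{i,l}\boldsymbol\zeta_{t,i,l}.\tag{10}$$

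## B TECHNICAL LEMMA ON THE NOISE

The following is the usual variance computation for sampling without replacement and martingale differences. Anonymous (2027) use a version with the sampling error evaluated at $\boldsymbol w^{(t)}$ instead of $\boldsymbol x$.

**Lemma B.1** (Accumulated noise)**.** *Under Assumptions 1–3, $\mathbb E_k\boldsymbol\nu_t=\boldsymbol 0$ for every $t$, and $\|\sum_{t<p}\boldsymbol\nu_t\|_k\le\sqrt p\,\Sigma_{\rm eff}$ for $0\le p\le P$.*

*Proof.* Fix $t$ and condition on the history before round $t$. The vectors $\boldsymbol a_m=\nabla F_m(\boldsymbol x)-\overline{\nabla F}_t(\boldsymbol x)$, $m\in\mathcal A^{(t)}$, sum to zero. Hence the first term of (10) has mean zero, and it vanishes if $B=1$. If $B>1$, the identity $\sum_{m\ne m'}\langle\boldsymbol a_m,\boldsymbol a_{m'}\rangle=-\sum_m\|\boldsymbol a_m\|^2$ shows that its second moment is

$$\frac1{S^2}\Big(\frac SB-\frac{S(S-1)}{B(B-1)}\Big)\sum_m\|\boldsymbol a_m\|^2\le\omega_{B,S}\gamma^2.$$

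Each such sampling term and each $\boldsymbol\zeta_{t,i,l}$ has mean zero given all earlier draws. The $\boldsymbol\zeta_{t,i,l}$ drawn at the same step are conditionally independent. All these terms are therefore orthogonal under $\mathbb E_k$, and their second moments add. Each round contributes at most $\omega_{B,S}\gamma^2+\sigma^2/(S\tau)=\Sigma_{\rm eff}^2$. □

## C CYCLE-LEVEL DESCENT

**Proposition C.1** (Descent over one cycle)**.** *Let Assumptions 1–3 hold and $0<L\lambda\le1/64$. Suppose the average in (4) is everywhere within $b$ of $\nabla F$. Then*

$$\mathbb E_kF(\boldsymbol x^+)\le F(\boldsymbol x)-\frac34\lambda\max_{0\le t<P}\mathbb E_k\|\nabla F(\boldsymbol w^{(t)})\|^2+\lambda\mathcal E,\qquad\mathcal E\triangleq Lh\Sigma_{\rm eff}^2+12(Lh\mathcal R+b)^2.\tag{11}$$

*Proof.* Set

$$G=\|\nabla F(\boldsymbol x)\|,\qquad\varepsilon=L\rho+b,\qquad\Gamma=G+\varepsilon.$$

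Since $\boldsymbol w^{(t)}=\boldsymbol y_{t,1,0}$, smoothness gives $\|\nabla F(\boldsymbol w^{(t)})\|_k\le G+L\rho\le\Gamma$ for $0\le t<P$. It thus suffices to prove (11) with $\Gamma^2$ in place of the maximum.

*Step 1: the radius.* The model $\boldsymbol y_{t,i,l}$ is reached from $\boldsymbol x$ by $t$ server steps (9), followed by $l$ local steps with directions (8). By Assumption 3, window gradients at $\boldsymbol x$ have norm at most $G+\alpha$, and client gradients at $\boldsymbol x$ have norm at most $G+\alpha+\gamma$. The triangle inequality and Lemma B.1 give

$$\|\boldsymbol y_{t,i,l}-\boldsymbol x\|_k\le th(\Gamma+\alpha)+h\sqrt t\,\Sigma_{\rm eff}+l\eta(\Gamma+H)\le\lambda\Gamma+h\mathcal R,$$

where we used $t\le P-1$ and $l\eta\le h(\tau-1)/\tau$. Taking the maximum, multiplying by $L$, and adding $b$ yields

$$\varepsilon\le\frac{\Gamma}{64}+u,\qquad u\triangleq Lh\mathcal R+b.\tag{12}$$

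*Step 2: descent.* Sum (9) over the cycle, and let $\bar{\boldsymbol\nu}$ be the average of the $\boldsymbol\nu_t$. By Lemma B.1 and the hypothesis on (4),

$$\boldsymbol x^+=\boldsymbol x-\lambda\big(\nabla F(\boldsymbol x)+\bar{\boldsymbol e}+\bar{\boldsymbol\nu}\big),\qquad\|\bar{\boldsymbol e}\|_k\le\varepsilon,\quad\mathbb E_k\bar{\boldsymbol\nu}=\boldsymbol 0,\quad\|\bar{\boldsymbol\nu}\|_k^2\le\Sigma_{\rm eff}^2/P.$$

In particular, $\|\boldsymbol x^+-\boldsymbol x\|_k^2\le2\lambda^2(\Gamma^2+\Sigma_{\rm eff}^2/P)$. Now (7) gives

$$\begin{aligned}
\frac{\mathbb E_kF(\boldsymbol x^+)-F(\boldsymbol x)}{\lambda}
&\le-G(G-\varepsilon)+\tfrac1{64}\Gamma^2+Lh\Sigma_{\rm eff}^2\\
&\le-\tfrac{63}{64}\Gamma^2+3\Gamma\varepsilon+Lh\Sigma_{\rm eff}^2\\
&\le-\tfrac{15}{16}\Gamma^2+3\Gamma u+Lh\Sigma_{\rm eff}^2\\
&\le-\tfrac34\Gamma^2+12u^2+Lh\Sigma_{\rm eff}^2.
\end{aligned}$$

The second line uses $G(G-\varepsilon)=(\Gamma-\varepsilon)(\Gamma-2\varepsilon)\ge\Gamma^2-3\Gamma\varepsilon$. The third uses (12), and the fourth uses $3\Gamma u\le\frac3{16}\Gamma^2+12u^2$. □

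## D PROOFS OF THE CONVERGENCE RESULTS

We return to the global numbering of rounds. We may assume $\Phi_0<\infty$, since the bounds are otherwise trivial.

### D.1 Proof of Theorem 3.1

The horizon condition gives $h=4\log T/(\mu T)$ and $L\lambda\le1/64$. If $F$ is constant, there is nothing to prove. Otherwise $\mu\le L$, because (7) with $\boldsymbol y=\boldsymbol x-\nabla F(\boldsymbol x)/L$ gives $\|\nabla F\|^2\le2L(F-F^*)$. Thus $\frac32\mu\lambda<1$.

Bound the maximum in (11) below by its first entry, apply Assumption 5, and take expectations. This gives $\Phi_{k+1}\le(1-\frac32\mu\lambda)\Phi_k+\lambda\mathcal E$. Since $K\lambda=hT$,

$$\Phi_K\le\exp\big(-\tfrac32\mu hT\big)\Phi_0+\frac{2\mathcal E}{3\mu}=\frac{\Phi_0}{T^6}+\frac{2\mathcal E}{3\mu}.\tag{13}$$

For a balanced pattern, (4) allows $b=0$, so $\mathcal E=Lh\Sigma_{\rm eff}^2+12L^2h^2\mathcal R^2$. Substituting the value of $h$ gives (2). □

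### D.2 Proof of Theorem 3.2

Here $h=1/(L\sqrt T)$ and $L\lambda=P/\sqrt T\le1/64$. Bound the maximum in (11) below by the average, take expectations, and sum over cycles. As $\Phi_K\ge0$,

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\boldsymbol w^{(t)})\|^2\le\frac{4\Phi_0}{3hT}+\frac43\mathcal E.\tag{14}$$

With $b=0$, this is (3). □

### D.3 Proof of Theorems 4.1 and 4.2

Inequalities (13) and (14) did not use balance. By Lemma 4.1 they hold with $b=B_{\rm cyc}$. Since $(a+b)^2\le4a^2+\frac43b^2$,

$$\mathcal E\le Lh\Sigma_{\rm eff}^2+48L^2h^2\mathcal R^2+16B_{\rm cyc}^2.$$

Substitution gives (5) and (6). □

## E AVAILABILITY COUNTS

*Proof of Lemmas 3.1 and 4.1.* During a cycle, $tN_w\bmod M$ visits each multiple of $d$ in $\{0,\dots,M-1\}$ once. Therefore

$$c_m=\big|\{0\le j<B:\ j\equiv m-1\pmod d\}\big|.$$

Write $B=qd+r$ with $0\le r<d$. Then $c_m=q+1$ on $r$ residue classes modulo $d$, and $c_m=q$ on the other $d-r$. The counts are all equal exactly when $r=0$, which proves Lemma 3.1.

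Each class contains $P$ clients, and $1/M=(q+r/d)/(PB)$. Hence

$$\Delta_{\rm cyc}=\frac{rP(1-r/d)+(d-r)P\,r/d}{PB}=\frac{2r(d-r)}{Bd}.$$

Finally, $d\le N_w\le B$ gives $q\ge1$, so every client belongs to some window. Assumption 3 then gives $\|\nabla F_m-\nabla F\|\le\alpha+\gamma$ for every $m$. The numbers $\pi_m-1/M$ sum to zero, so

$$\Big\|\sum_m\pi_m\nabla F_m-\nabla F\Big\|=\Big\|\sum_m\Big(\pi_m-\frac1M\Big)(\nabla F_m-\nabla F)\Big\|\le(\alpha+\gamma)\Delta_{\rm cyc}.\qquad\square$$
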